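# The Price of an Unknown Covariance: Private Mean Estimation without a Trusted Curator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trusted curator can privately estimate the mean of a $d$-dimensional subgaussian distribution in Mahalanobis distance from $\widetilde O(d)$ samples, although privately learning its covariance takes about $d^{3/2}$. We show that this saving disappears when the curator is replaced by a shuffler or by secure aggregation. We consider sequentially interactive protocols that stay private against a colluding minority, with arbitrary messages and any number of rounds. For error $\alpha$ and condition number $\kappa$, we prove that the optimal number of users is

$$\widetilde\Theta\left(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\frac1\varepsilon\min\Big\{\frac{d\sqrt\kappa}{\alpha},\ d^{3/2}\Big\}\right).$$

Up to logarithmic factors, it is therefore optimal either to ignore the covariance or to learn all of it.

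## 1 Introduction

Differential privacy (DP) is often deployed without a party that is trusted to hold the raw data. Users randomize their own messages, and a server sees only their sum (Bonawitz et al., 2017) or their shuffled collection (Cheu et al., 2019). For averaging bounded vectors, this costs almost nothing in accuracy (Cheu et al., 2022).

The statistically natural error for a mean $\nu$ depends on the unknown covariance $\Gamma$. In *covariance-aware mean estimation*, the goal is an estimate $\hat\nu$ with

$$\|\hat\nu-\nu\|_\Gamma:=\|\Gamma^{-1/2}(\hat\nu-\nu)\|\le\alpha .$$

There are two obvious approaches. Spherical noise needs about $d\sqrt\kappa/(\alpha\varepsilon)$ samples when $\Gamma$ has condition number $\kappa$. Privately learning $\Gamma$ first needs about $d^{3/2}/\varepsilon$ (Kamath et al., 2019, 2022). Brown et al. (2021) discovered that a curator can avoid both costs, by shaping the noise with an empirical covariance that is never released. We ask whether this can be done without the curator.

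**Intuition for the Lower Bound.** A sum can produce noise of the right shape. If each user multiplies her point $x_i$ by an independent standard Gaussian, the total has covariance $\sum_i x_ix_i^\top$, as in the mechanism of Blocki et al. (2012). But users who hold the zero vector add no noise in this scheme, and privacy must also hold when everyone else holds zero. Such users must therefore supply noise of their own, and only the public transcript can tell them how to shape it.

We show that accuracy forces this noise to be small along many low-variance directions of $\Gamma$. We also show that a private transcript from fewer than about $d^{3/2}/\varepsilon$ users cannot single out those directions. The noise would then be small along the high-variance directions too, which privacy forbids. The main difficulty is that messages are arbitrary nonlinear functions of the data, so a general protocol has no explicit noise covariance.

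**Contributions.**

- **A Lower Bound for Any Number of Rounds.** We prove that $n\varepsilon\gtrsim\min\{d\sqrt\kappa/\alpha,\ d^{3/2}\}/\log^3d$ (Theorem 1). To our knowledge, no lower bound beyond the central one was known for this problem.
- **The Optimal Sample Complexity.** The two obvious approaches can be run with a shuffler or with secure aggregation, and together they match the lower bound (Theorem 2). For constant $\alpha,\varepsilon$ and $\kappa=d$, the sample complexity is $\widetilde\Theta(d^{3/2})$, against $\widetilde\Theta(d)$ with a curator.
- **Gaussian Data.** For protocols whose noise is independent of the current batch's data, the bound holds even for exactly Gaussian samples (Corollary 1).

**Organization of the Paper.** Sections 2 and 3 cover earlier work and the model. Section 4 presents the lower bound, Section 5 its consequences, and Section 6 open questions. Complete proofs are in the appendices.

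## 2 Related Work

Brown et al. (2021) gave the first covariance-aware estimators with nearly linear sample complexity. Brown et al. (2023) and Kuditipudi et al. (2023) gave polynomial-time versions. The estimator of Brown et al. (2023) uses $\widetilde O(d/\alpha^2+d/(\alpha\varepsilon))$ samples from any subgaussian distribution. For Euclidean error in the central model, the cost of an unknown covariance is studied by Dagan et al. (2024) and Gaucher et al. (2026).

Robust shuffle privacy is due to Balcer et al. (2021), and sequentially interactive shuffling to Cheu et al. (2022). Balcer et al. (2021), Cheu and Ullman (2021), and Nissim and Yan (2022) prove lower bounds for discrete problems by letting users with dummy inputs supply the noise. We borrow that idea. Some restriction on interaction is necessary: if the same users may speak twice, an honest majority can emulate a curator (Beimel et al., 2020).

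Our proof uses fingerprinting (Bun et al., 2014; Dwork et al., 2015) in its integration-by-parts form (Cai et al., 2023; Portella and Harvey, 2024). Our analysis of a single private channel is a matrix version of the Fisher information bound of Barnes et al. (2020). Rounds are combined with the log-determinant potential of Lai and Wei (1982). The upper bound adapts the private preconditioning of Kamath et al. (2019) and Biswas et al. (2020).

## 3 Preliminaries

**Basic Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The letters $c,C$ denote positive absolute constants. Tildes hide factors polylogarithmic in $d,\kappa,1/\alpha,1/\varepsilon,1/\delta$. All message spaces are standard Borel.

**The Estimation Problem.** The class $\mathcal P(d,\kappa)$ consists of the distributions on $\mathbb R^d$ whose mean $\nu$ and covariance $\Gamma$ satisfy

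$$\|\nu\|\le\sqrt d,\qquad \kappa^{-1}I\preceq\Gamma\preceq I,\qquad \mathbb E\,e^{\langle w,x-\nu\rangle}\le e^{2w^\top\Gamma w}\ \text{ for all }w.$$

A protocol is *$\alpha$-accurate* if, on i.i.d. samples from any member of the class, $\|\hat\nu-\nu\|_\Gamma\le\alpha$ with probability at least $2/3$.

**Differential Privacy.** Random variables $Y,Y'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr(Y\in B)\le e^\varepsilon\Pr(Y'\in B)+\delta$ for every event $B$, and likewise with $Y,Y'$ exchanged. A mechanism is *$(\varepsilon,\delta)$-DP* if its outputs on any two inputs that differ in one entry are $(\varepsilon,\delta)$-indistinguishable (Dwork and Roth, 2014).

Let $\oplus$ be a commutative and associative operation on messages. Multiset union gives the shuffle model, and addition gives secure aggregation.

**Definition 1 (Private protocol).** A protocol on $n$ users starts from public coins $Y_0$. In round $t$, the server uses $Y_{<t}$ to choose a batch $B_t$ of $n_t$ unused users and a randomizer $R_i$ for each of them. The randomizers use independent coins, and the server observes

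$$Y_t=\bigoplus_{i\in B_t}R_i(x_i).$$

The estimate is a function of the full transcript $Y$. The protocol is *$(\varepsilon,\delta)$-private* if, after every history and for every $H\subseteq B_t$ with $|H|>n_t/2$, the map $(x_i)_{i\in H}\mapsto\bigoplus_{i\in H}R_i(x_i)$ is $(\varepsilon,\delta)$-DP.

Each user appears in at most one batch, so the transcript of such a protocol is $(\varepsilon,\delta)$-DP. The next standard fact follows by integrating the definition of indistinguishability over the level sets of the positive and negative parts of $\psi$.

**Proposition 1.** *If $Y,Y'$ are $(\varepsilon,\delta)$-indistinguishable and $\varepsilon\le1$, then every bounded $\psi$ satisfies*
$$|\mathbb E\psi(Y)-\mathbb E\psi(Y')|\le2\varepsilon\,\mathbb E|\psi(Y')|+2\delta\sup|\psi|.$$

**Gaussian Smoothing.** For $f:\mathbb R^d\to[-1,1]$, a point $\mu$, and an invertible matrix $A$, define the symmetric tensors

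$$h_k(f;\mu,A):=\nabla_w^k\,\mathbb E f\big(\mu+A(w+g)\big)\Big|_{w=0},\qquad g\sim\mathcal N(0,I).$$

The following properties are proved in Appendix A.

**Proposition 2.**

1. $\|h_k\|_F^2\le k!$.
2. *For $v\sim\mathcal N(0,I)$, we have* $\mathbb E\|h_1(f;\mu+\tau Av,A)-h_1(f;\mu,A)\|^2\le2\tau^2+2d\tau^4$.
3. *For every matrix $E$, we have* $\frac{d}{dt}h_1(f;\mu,Ae^{tE})\big|_{t=0}=E^\top h_1+h_3[E]$, *where* $h_3[E]_a=\sum_{j,l}(h_3)_{ajl}E_{jl}$.

## 4 Analysis of Private Protocols under an Unknown Covariance

**Theorem 1.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $\kappa\ge1$, $0<\alpha\le1/4$, $0<\varepsilon\le1$ and $\delta\le\varepsilon/d$. Every $(\varepsilon,\delta)$-private protocol that is $\alpha$-accurate on $\mathcal P(d,\kappa)$ satisfies*
$$n\varepsilon\ \ge\ c\left(\frac d\alpha+\frac1{\log^3d}\min\Big\{\frac{d\sqrt\kappa}\alpha,\ d^{3/2}\Big\}\right).$$

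For the rest of this section, fix such a protocol and put $N=n\varepsilon$.

**The Hard Instance.** Let $L$ be the largest integer with $C_0L2^L\le\min\{\kappa,d\}$, where $C_0$ is a large constant. We assume $L\ge1$, and treat bounded $\kappa$ separately in Appendix E. Put

$$m=\lfloor d/L\rfloor,\qquad\tau=1000\,\alpha\sqrt d/m .$$

For $d\ge d_0$ we have $m\ge\max\{L,\ d/(2L)\}$, and so $\tau\le CL/\sqrt d$.

Choose disjoint blocks of coordinates $I_1,\dots,I_L$, each of size $m$. Let $\Lambda$ be diagonal, with entries $2^{\ell+1}/\kappa$ on $I_\ell$ and $4/\kappa$ on the remaining coordinates. Independently draw a Haar orthogonal matrix $U$, standard Gaussian vectors $u,v,g_1,\dots,g_n$, and bits $b_i\sim\mathrm{Bernoulli}(1/4)$. Set

$$A=U\Lambda^{1/2},\qquad\mu=\tau Au,\qquad x_i=b_i(\mu+Ag_i),\qquad\mu'=\mu+\tau Av .$$

Write $\theta=(U,u,v)$. Given $\theta$, the samples are i.i.d. The point $\mu'$ is used only in the analysis.

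Our first lemma summarizes each round by a measure on bounded test functions. The important feature is that this measure depends on the transcript alone.

**Lemma 1.** *There are measures $\omega_t$ on functions $f:\mathbb R^d\to[-1,1]$ such that $\omega_t$ is determined by $Y_{<t}$, the measure $\omega=\sum_t\omega_t$ has mass at most $16N^2$, and*
$$\mathbb E\Big[\sum_ig_i\,\Big|\,Y,\theta\Big]=\sum_tS_t+e,\qquad\mathbb E\|e\|\le20N/\sqrt d .$$
*The $S_t$ are martingale differences for the filtration generated by $(\theta,Y_{\le t})$, and*
$$\mathbb E[S_tS_t^\top\mid Y_{<t},\theta]\preceq\int h_1(f;\mu,A)h_1(f;\mu,A)^\top d\omega_t(f)+K_t,$$
*where $K_t\succeq0$ and $\sum_t\operatorname{tr}K_t\le48N$.*

*Proof sketch.* In most batches, the users holding zero form a majority. Their messages, combined with the message of user $i$, form a private channel that does not depend on $\theta$. The test functions are the clipped likelihood ratios of these channels. The full proof is in Appendix B.

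Using $\omega$, define for $s>0$

$$F=\int h_1(f;\mu',A)h_1(f;\mu',A)^\top d\omega(f),\qquad T(s)=F(F+sI)^{-1},\qquad p_\ell(s)=\frac1m\sum_{j\in I_\ell}T(s)_{jj}.$$

The matrix $F$ plays the role of an inverse noise covariance in whitened coordinates. The number $p_\ell(s)\in[0,1]$ is a soft version of the fraction of directions in block $\ell$ that are measured with precision at least $s$. Proposition 2(1) gives the budget

$$\operatorname{tr}F\le16N^2,\qquad\text{and hence}\qquad p_\ell(s)\le\frac{16N^2}{ms}.\tag{1}$$

Accuracy forces many directions of the lowest-variance block to be measured.

**Lemma 2.** *For every $s>0$,*
$$\mathbb E\,p_1(s)\ge0.6-\frac1m-\frac{C\alpha}m\left(\sqrt{sd\log\Big(1+\frac{16N^2}{sd}\Big)}+\frac{NL^2}{\sqrt d}+\sqrt N\right).$$

*Proof sketch.* We integrate by parts in $\mu$, using $I-T(s)$ to discard the well-measured directions. Because $F$ is evaluated at $\mu'$, no derivative of $T(s)$ appears. The full proof is in Appendix C.

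Privacy forces each block to be measured at twice the precision of the previous one.

**Lemma 3.** *For every $s>0$ and $\ell<L$,*
$$\mathbb E\log\big(1+p_\ell(s)\big)\le\mathbb E\log\big(1+p_{\ell+1}(2s)\big)+C\Big(\frac1m+\frac N{m^{3/2}}+\frac N{m\sqrt s}\Big).$$

*Proof sketch.* We integrate by parts over rotations of $U$ that mix two adjacent blocks. The term $N/m^{3/2}$ bounds the correlation of the transcript with these rotations. The term $N/(m\sqrt s)$ bounds the effect of nonlinear messages, which enters only through $h_3$. The full proof is in Appendix D.

*Proof sketch of Theorem 1.* We ignore logarithms and suppose $N\ll d^{3/2}$. Lemma 2 makes $\mathbb E p_1(s)$ a constant for $s\approx d/\alpha^2$. Lemma 3 carries this to $\mathbb E p_L(2^{L-1}s)$. The budget (1) then gives $N^2\gtrsim2^Ld^2/\alpha^2$. The full proof is in Appendix E.

**Comparison to Existing Literature.** The $d^{3/2}$ bound of Kamath et al. (2022) concerns algorithms that output a covariance estimate, and it does not extend to central mean estimation. The hybrid argument of Cheu and Ullman (2021) shows that the server's view is nearly independent of a hidden parameter. Here the transcript may reveal a good deal about $\Gamma$, including some directions to high precision. This is why we track the saturating matrix $T(s)$, to which a few directions contribute little.

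## 5 Applications

### 5.1 Optimal Sample Complexity for Shuffling and Secure Aggregation

Suppose $k$ users hold vectors of norm at most $r$. They can release a *noisy average*, with Gaussian noise of standard deviation $O(r\sqrt{\log(2/\delta)}/(k\varepsilon))$ in each coordinate. Appendix F implements this step in both models. Algorithm 1 applies it to the vectors $z=(x,1)$, which avoids taking differences between the data of different users.

> **Algorithm 1: PreconditionedSum**
>
> **Input:** batch size $k$ and clipping radius $\rho=C\sqrt{d+\log n}$.
>
> 1. Set $W=(d+2)^{-1/2}I_{d+1}$. Whenever a user is called, she computes $y=Wz$ and replaces it by $0$ if $\|y\|>\rho$.
> 2. Repeat $\lceil\log_5(2\kappa(d+2)^2)\rceil$ times: obtain a symmetrized noisy average $\widehat H$ of $yy^\top$ from $k$ fresh users, and set $W\leftarrow(\widehat H+I/10)^{-1/2}W$.
> 3. Obtain a noisy average $\hat y$ of $y$ from the remaining users.
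> 4. Write $W^{-1}\hat y=(a,b)\in\mathbb R^d\times\mathbb R$ and **output** $a/b$. If any step is undefined, output $0$.

**Theorem 2.** *For parameters as in Theorem 1 with $\delta>0$, the optimal number of users, both with a shuffler and with secure aggregation, is*
$$\widetilde\Theta\left(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\frac1\varepsilon\min\Big\{\frac{d\sqrt\kappa}{\alpha},\ d^{3/2}\Big\}\right).$$
*It is attained by the better of a single noisy average and Algorithm 1.*

The proof is in Appendix F.

### 5.2 Gaussian Data

A protocol has *data-independent noise* if each round reveals $Z_t\oplus\bigoplus_{i\in B_t}R_i(x_i)$, where $Z_t$ is drawn using only $Y_{<t}$ and fresh hidden coins, and each map $x\mapsto Z_t\oplus R_i(x)$ is $(\varepsilon,\delta)$-DP. This covers Gaussian or Laplace noise added to sums of arbitrary, adaptively chosen, bounded statistics.

**Corollary 1.** *For protocols with data-independent noise, the bound of Theorem 1 holds even if accuracy is required only on the Gaussian members of $\mathcal P(d,\kappa)$.*

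*Proof.* Run the same proof with every $b_i=1$. The transcript is still $(\varepsilon,\delta)$-DP. In Appendix B, use the channel $x\mapsto Z_t\oplus R_i(x)$ for user $i$, which gives Lemma 1 with $K_t=0$. In Appendix C, the distribution $\mathcal N(\mu,AA^\top)$ is in the class whenever $\|\mu\|\le1$, and success directly gives $\|\Pi\zeta\|\le\alpha$, so (3) holds. The other steps are unchanged. ∎

## 6 Discussion and Conclusion

We determined, up to logarithmic factors, the sample complexity of covariance-aware mean estimation for sequentially interactive protocols that are private against a colluding minority. The central technique of using a covariance without releasing it has no counterpart for these protocols, however much they communicate.

Three cases remain open. Our hard distribution has an atom at zero, so exactly Gaussian data with data-dependent noise are not covered. Pan-private algorithms, whose hidden state may depend on earlier users, are not covered either. Finally, Lemma 1 uses fresh users in each round, and we do not know whether the bound persists for noisy sums computed repeatedly on the same users.

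## References

- V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021.
- L. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. IEEE JSAIT, 2020.
- A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC 2020.
- S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: Practical private mean and covariance estimation. NeurIPS 2020.
- J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
- K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS 2017.
- G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS 2021.
- G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
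- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.
- A. Cheu, M. Joseph, J. Mao, B. Peng. Shuffle private stochastic convex optimization. ICLR 2022.
- A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
- A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
- Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS 2024.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
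- R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.
- G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.
- G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS 2022.
- R. Kuditipudi, J. Duchi, S. Haque. A pretty fast algorithm for adaptive private mean estimation. COLT 2023.
- T. Lai, C. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Annals of Statistics, 1982.
- K. Nissim, C. Yan. The sample complexity of distribution-free parity learning in the robust shuffle model. Journal of Privacy and Confidentiality, 2022.
- V. Portella, N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714, 2024.
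- R. Vershynin. *High-Dimensional Probability*. 2018.

## A Proof of Proposition 2

(1) Differentiating the Gaussian density gives $h_k=\mathbb E[f(\mu+Ag)\mathrm{He}_k(g)]$, where $\mathrm{He}_k$ is the Hermite tensor. Every symmetric tensor $S$ satisfies $\mathbb E\langle\mathrm{He}_k(g),S\rangle^2=k!\|S\|_F^2$. Apply Cauchy–Schwarz with $S=h_k$.

(2) Let $h(w)=h_1(f;\mu+Aw,A)$. By (1), its Jacobian has squared Frobenius norm at most $2$. Its Laplacian is a contraction of $h_3$, so it has norm at most $\sqrt{6d}$. The Gaussian Poincaré inequality gives $\mathbb E\|h(\tau v)-\mathbb Eh(\tau v)\|^2\le2\tau^2$. The heat equation gives $\|\mathbb Eh(\tau v)-h(0)\|\le\tau^2\sqrt{6d}/2$. Add the variance and the squared bias.

(3) Let $P(\mu,\Sigma)$ be the mean of $f$ under $\mathcal N(\mu,\Sigma)$, so that $h_1=A^\top\nabla_\mu P(\mu,AA^\top)$. Differentiating the factor $A^\top$ gives $E^\top h_1$. The covariance has derivative $\dot\Sigma=A(E+E^\top)A^\top$, and the heat equation gives $\dot P=\frac12\langle\nabla_\mu^2P,\dot\Sigma\rangle=\langle h_2,E\rangle$. Applying $A^\top\nabla_\mu$ to this gives $h_3[E]$. ∎

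## B Proof of Lemma 1

**One channel.** Let $Q$ be a channel whose outputs on any two points of $\mathbb R^d$ are $(\varepsilon,\delta)$-indistinguishable, and let $q_0$ be the law of $Q(0)$. Take the density, with respect to $q_0$, of the absolutely continuous part of the law of $Q(x)$, and clip it to $[e^{-\varepsilon},e^\varepsilon]$. Write the result at output $w$ as $1+2\varepsilon f_w(x)$. Then $|f_w|\le1$, and

$$\Pr(Q(x)\in dw)=(1+2\varepsilon f_w(x))\,q_0(dw)+r_x(dw).$$

By privacy, the positive and negative parts of $r_x$ each have mass at most $\delta$. Both $q_0$ and the functions $f_w$ depend only on $Q$.

Let $O=Q(\mu+Ag)$ have law $q$. The vector measure $\mathbb E[g\,\mathbf 1\{O\in dw\}]$ equals $2\varepsilon h_1(f_w;\mu,A)\,q_0(dw)$, plus a measure of total variation at most $2\delta\sqrt d$.

Choose a set $\mathcal B$ such that $q_0\ge4q$ on $\mathcal B$ and $q_0\le4q$ outside it. Privacy gives $q_0(\mathcal B)\le e^\varepsilon q(\mathcal B)+\delta\le\frac34q_0(\mathcal B)+\delta$, so $q_0(\mathcal B)\le4\delta$. Define

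$$a(w)=2\varepsilon\,h_1(f_w;\mu,A)\,\frac{dq_0}{dq}(w)\quad\text{outside }\mathcal B,\qquad a(w)=0\quad\text{on }\mathcal B.$$

Since $\|h_1\|\le1$, we obtain

$$\mathbb E\,a(O)a(O)^\top\preceq16\varepsilon^2\!\int h_1h_1^\top dq_0,\qquad\mathbb E\big\|\mathbb E[g\mid O]-a(O)\big\|\le10\delta\sqrt d.\tag{2}$$

**One round.** Condition on $\theta$ and $Y_{<t}$. The users in $B_t$ are still i.i.d. For $i\in B_t$, let $J_i=\{j\in B_t\setminus\{i\}:b_j=0\}$, and call $i$ *covered* if $|J_i|+1>n_t/2$. Define

$$Q_i(x)=\begin{cases}R_i(x)\oplus\bigoplus_{j\in J_i}R_j(0)&\text{if }i\text{ is covered},\\ R_i(x)\oplus\bigoplus_{j\in B_t\setminus\{i\}}R_j(x_j)&\text{otherwise.}\end{cases}$$

Given the bits and inputs of the other users, $Q_i$ is a private channel by Definition 1. Let $O_i$ be its output in the actual run.

Condition further on all bits in the batch, the other users' inputs, and $O_i$. Then $Y_t$ is independent of $g_i$. If $b_i=0$, the conditional mean of $g_i$ is zero, and we put $a_i=0$. If $b_i=1$, we let $a_i=a(O_i)$ be the approximation to this conditional mean given by (2) for the channel $Q_i$. Set $\bar a_t=\sum_{i\in B_t}\mathbb E[a_i\mid Y_{\le t},\theta]$. The tower property gives

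$$\mathbb E\Big\|\sum_{i\in B_t}\mathbb E[g_i\mid Y_{\le t},\theta]-\bar a_t\Big\|\le10n_t\delta\sqrt d .$$

Jensen's inequality and Cauchy–Schwarz give $\mathbb E\,\bar a_t\bar a_t^\top\preceq n_t\sum_i\mathbb E\,a_ia_i^\top$.

If $i$ is covered and $J_i=J$, the channel $Q_i$ is determined by $(Y_{<t},i,J)$. Let $\pi_{i,J}$ be the law of its function $f_w$ under $w\sim q_0$, and define

$$\omega_t=16\varepsilon^2n_t\sum_{i\in B_t}\ \sum_{J:\,|J|+1>n_t/2}\Pr(J_i=J)\,\pi_{i,J}.$$

This measure depends only on $Y_{<t}$. Its mass is at most $16\varepsilon^2n_t^2$, and these masses sum to at most $16N^2$. By (2), the covered cases contribute at most $\int h_1h_1^\top d\omega_t$ to $n_t\sum_i\mathbb E\,a_ia_i^\top$.

Let $K_t$ be the contribution of the uncovered cases. If $i$ is uncovered, at most half the bits in the batch are zero. By Hoeffding's inequality, this has probability at most $e^{-n_t/8}$. Hence

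$$\operatorname{tr}K_t\le16\varepsilon^2n_t^2e^{-n_t/8}\le48\varepsilon n_t .$$

Finally, let $S_t=\bar a_t-\mathbb E[\bar a_t\mid Y_{<t},\theta]$. Centering can only decrease the second moment matrix. Since $\mathbb Eg_i=0$, it adds at most $10n_t\delta\sqrt d$ to the error.

**All rounds.** Given $(Y_{\le t},\theta)$, later rounds are independent of the users in $B_t$. Users who are never called have conditional mean $\mathbb E[g_i\mid Y,\theta]=0$. Summing over rounds gives the decomposition, with $\mathbb E\|e\|\le20n\delta\sqrt d\le20N/\sqrt d$. ∎

## C Proof of Lemma 2

**The instance is admissible.** Given $\theta$, a sample has mean and covariance

$$\nu=\tfrac14\mu,\qquad\Gamma=\tfrac14AA^\top+\tfrac3{16}\mu\mu^\top\succeq\kappa^{-1}I .$$

Conditioning on the bit and applying Hoeffding's lemma gives

$$\mathbb E\,e^{\langle w,x-\nu\rangle}\le\exp\big(\tfrac12\|A^\top w\|^2+\tfrac18\langle w,\mu\rangle^2\big)\le e^{2w^\top\Gamma w}.$$

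For large $C_0$ we have $\|\Lambda\|\le1$ and

$$\mathbb E\|\mu\|^2=\tau^2\operatorname{tr}\Lambda\le4\tau^2m2^L/\kappa\le CL2^L/\kappa\le0.01 .$$

So with probability at least $0.99$, we have $\|\mu\|\le1$ and the distribution lies in $\mathcal P(d,\kappa)$. The success event $\|\hat\nu-\nu\|_\Gamma\le\alpha$ therefore has probability at least $0.66$.

**What success implies.** Put $\zeta=A^{-1}\mu=\tau u$. Let $\Pi$ be the orthogonal projector onto the vectors that are supported on $I_1$ and orthogonal to $A^{-1}\hat\nu$. Its rank is at least $m-1$.

Since $\Gamma\preceq(AA^\top+\mu\mu^\top)/4$, success implies $\hat\nu-\nu=(Aw+\beta\mu)/2$ for some $w,\beta$ with $\|w\|^2+\beta^2\le\alpha^2$. Applying $\Pi A^{-1}$ gives $(\frac14+\frac\beta2)\Pi\zeta=-\frac12\Pi w$. As $\alpha\le1/4$,

$$\|\Pi\zeta\|\le4\alpha\quad\text{on success.}\tag{3}$$

**Integration by parts.** Let $T=T(s)$ and

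$$\phi(\zeta)=\frac{\Pi\zeta}{\sqrt{16\alpha^2+\|\Pi\zeta\|^2}}.$$

Then $\|\phi\|\le1$ and $\nabla\phi\succeq0$. By (3), $\nabla\phi\succeq\Pi/(12\alpha)$ on success. Also $\operatorname{tr}((I-T)\Pi)\ge m(1-p_1(s))-1$. Consequently,

$$\mathbb E\operatorname{tr}\big((I-T)\nabla\phi\big)\ge\frac m{12\alpha}\Big(0.66-\mathbb E\,p_1(s)-\frac1m\Big).\tag{4}$$

Now hold fixed $U$, $\mu'$, the points $\mu+Ag_i$, the bits, and $Y$, and integrate over $\zeta$. The matrices $T$ and $\Pi$ are then constant, and the conditional law of $Y$ given the inputs does not involve $\zeta$. The gradient in $\zeta$ of the joint log density is $(v-u)/\tau+\sum_ig_i$. So the left side of (4) equals

$$-\mathbb E\Big\langle(I-T)\phi,\ \frac{v-u}\tau+\sum_ig_i\Big\rangle .$$

The vector $(I-T)\phi$ has norm at most $1$ and is a function of $(Y,\theta)$. By Lemma 1, with $S=\sum_tS_t$, this expression is at most

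$$\frac{\sqrt{2d}}\tau+\frac{20N}{\sqrt d}+\mathbb E\|(I-T)S\| .\tag{5}$$

**The martingale term.** Let $F_t$ be the part of $F$ contributed by $\omega_t$. Let $D_t=\int\Delta_f\Delta_f^\top d\omega_t$, where $\Delta_f=h_1(f;\mu,A)-h_1(f;\mu',A)$. By Lemma 1, the conditional covariance of $S_t$ is at most $2F_t+2D_t+K_t$. The vector $v$ is independent of $(U,u,Y)$, so Proposition 2(2) gives

$$\mathbb E\sum_t\operatorname{tr}D_t\le32N^2(\tau^2+d\tau^4)\le CN^2L^4/d .$$

Put $G_t=(sI+F_1+\dots+F_t)^{-1}$ and $M_t=S_1+\dots+S_t$. The matrix $G_t$ is determined by $(Y_{<t},\theta)$, and $G_t\preceq G_{t-1}\preceq I/s$. Therefore

$$\mathbb E\,M_t^\top G_tM_t\le\mathbb E\,M_{t-1}^\top G_{t-1}M_{t-1}+2\,\mathbb E\operatorname{tr}(G_tF_t)+\tfrac1s\,\mathbb E\operatorname{tr}(2D_t+K_t).$$

The inequality $1-1/x\le\log x$, applied to eigenvalues, gives $\operatorname{tr}(G_tF_t)\le\log\det G_{t-1}-\log\det G_t$. By (1) and concavity of the logarithm, these terms sum to at most $d\log(1+16N^2/(sd))$. Since $(I-T)^2\preceq s(F+sI)^{-1}$, summing over the at most $n$ nonempty rounds gives

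$$\mathbb E\|(I-T)S\|^2\le2sd\log\Big(1+\frac{16N^2}{sd}\Big)+\frac{CN^2L^4}d+48N .$$

Insert this into (5) and compare with (4). The choice of $\tau$ gives $\frac{12\alpha}m\cdot\frac{\sqrt{2d}}\tau<0.02$, which proves the lemma. ∎

## D Proof of Lemma 3

Write $T=T(s)$, $G=(F+sI)^{-1}$, $p=p_\ell(s)$ and $p'=p_{\ell+1}(s)$. Throughout, $j$ ranges over $I_\ell$ and $l$ over $I_{\ell+1}$. Since $0\preceq T\preceq I$, we have $\sum_{j,l}T_{jl}^2\le m$.

**The rotation identity.** Let $\mathbf e_j$ denote a standard basis vector. Replace $U$ by $Ue^{t\Omega}$, where $\Omega=\sqrt2(\mathbf e_j\mathbf e_l^\top-\mathbf e_l\mathbf e_j^\top)$. As $\Lambda_{ll}=2\Lambda_{jj}$, this replaces $A$ by $Ae^{tE}$, where

$$E=\Lambda^{-1/2}\Omega\Lambda^{1/2}=2\mathbf e_j\mathbf e_l^\top-\mathbf e_l\mathbf e_j^\top .$$

Let $\partial_{jl}$ be the derivative at $t=0$, holding fixed $\mu$, $\mu'$, the points $\mu+Ag_i$, the bits, and $Y$. In particular, $\omega$ is fixed.

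Given $U$, the vectors $Au,Av,Ag_1,\dots,Ag_n$ are independent with law $\mathcal N(0,AA^\top)$. At a point $Ag$, the log density of this law has derivative $g^\top Eg=g_jg_l$. By invariance of Haar measure, the rotation does not change the expectation of $T_{jl}$. Hence

$$\mathbb E\,\partial_{jl}T_{jl}=-\mathbb E\Big[T_{jl}\Big(u_ju_l+v_jv_l+\sum_ig_{ij}g_{il}\Big)\Big].\tag{6}$$

Differentiation under the integral is valid because the densities are Gaussian, and $T$ and its derivative are uniformly bounded by Proposition 2.

**The right side.** For a vector $g$, put $\psi_g(Y)=\sum_{j,l}T_{jl}g_jg_l$. Then $|\psi_g|\le\|g_{I_\ell}\|\|g_{I_{\ell+1}}\|$, and this bound has mean at most $m$ for a standard Gaussian $g$. After summing (6) over $j,l$, the vectors $u$ and $v$ therefore contribute at most $2m$ in absolute value.

For user $i$, let $Y^0$ be the transcript when her input is replaced by $0$. Given $\theta$, it is independent of $g_i$. So $\mathbb E\psi_{g_i}(Y^0)=0$ and $\mathbb E|\psi_{g_i}(Y^0)|\le\sqrt m$. Apply Proposition 1 conditionally on $\theta$, all the Gaussian vectors and all the bits, and then average. This gives

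$$|\mathbb E\psi_{g_i}(Y)|\le2\varepsilon\sqrt m+2\delta m\le4\varepsilon\sqrt m .$$

Thus

$$\mathbb E\sum_{j,l}\partial_{jl}T_{jl}\le2m+4N\sqrt m.\tag{7}$$

**The left side.** By symmetry of $h_3$, the vector $k^{jl}:=h_3[E]$ has entries $(h_3)_{ajl}$. Proposition 2(3) gives

$$\partial_{jl}F=E^\top F+FE+V^{jl},\qquad V^{jl}=\int\big(k^{jl}h_1^\top+h_1(k^{jl})^\top\big)\,d\omega .$$

Since $T=I-sG$,

$$\partial_{jl}T=sG(\partial_{jl}F)G=(I-T)E^\top T+TE(I-T)+sGV^{jl}G .$$

The $(j,l)$ entry of the first two terms together is $2T_{jj}(1-T_{ll})-(1-T_{jj})T_{ll}-T_{jl}^2$. Its sum over $j,l$ is at least

$$m^2\big[2p(1-p')-(1-p)p'\big]-m=m^2\big[(1+p)(2-p')-2\big]-m.\tag{8}$$

The last term has two halves. The first contributes

$$\int\sum_l(Gh_1)_l\sum_j\sum_{a=1}^d(sG)_{ja}(h_3)_{ajl}\ d\omega .$$

The $m$ rows of $sG$ indexed by $I_\ell$ have Frobenius norm at most $\sqrt m$, and $\|h_3\|_F\le\sqrt6$. So the integrand is at most $\sqrt{6m}\,\|(Gh_1)_{I_{\ell+1}}\|$ in absolute value. Since $GFG\preceq I/(4s)$, Cauchy–Schwarz gives

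$$\int\|(Gh_1)_{I_{\ell+1}}\|\,d\omega\le4N\Big(\sum_l(GFG)_{ll}\Big)^{1/2}\le2N\sqrt{m/s}.$$

The second half is bounded in the same way, with the two blocks exchanged. Together they contribute at most $10Nm/\sqrt s$ in absolute value. With (7) and (8), this yields

$$\mathbb E\big[(1+p)(2-p')-2\big]\le\frac3m+\frac{4N}{m^{3/2}}+\frac{10N}{m\sqrt s}.\tag{9}$$

**Passing to logarithms.** We have $T(2s)=T(2I-T)^{-1}$, and $x\mapsto x/(2-x)$ is convex on $[0,1]$. Apply Jensen's inequality to the spectral measure of $T$ averaged over the coordinates in $I_{\ell+1}$. This gives $p_{\ell+1}(2s)\ge p'/(2-p')$, or equivalently $2-p'\ge2/(1+p_{\ell+1}(2s))$. Hence

$$(1+p)(2-p')-2\ \ge\ 2\Big(\frac{1+p}{1+p_{\ell+1}(2s)}-1\Big)\ \ge\ 2\log\frac{1+p}{1+p_{\ell+1}(2s)}.$$

Substituting into (9) proves the lemma. ∎

## E Proof of Theorem 1

**The term $d/\alpha$.** This bound already holds in the central model (Kamath et al., 2019, 2022), and we include the short argument. Draw $\nu\sim\mathcal N(0,I/4)$ and let $x_i=\nu+g_i$. For large $d$, the protocol succeeds with probability at least $0.66$. Integrate by parts in $\nu$ with the field $\phi=(\nu-\hat\nu)/\sqrt{\alpha^2+\|\nu-\hat\nu\|^2}$. Bound each $\mathbb E\langle\phi,g_i\rangle$ by Proposition 1, comparing with the run in which $x_i$ is replaced by $0$. This gives

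$$\frac{0.66\,d}{2^{3/2}\alpha}\le\mathbb E\operatorname{div}\phi=\mathbb E\Big\langle\phi,\ 4\nu-\sum_ig_i\Big\rangle\le2\sqrt d+n(2\varepsilon+2\delta\sqrt d)\le2\sqrt d+4N .$$

So $N\ge cd/\alpha$. This also proves the whole theorem when $\kappa<2C_0$, and we may now assume $L\ge1$.

**The main term.** Choose a small constant $c_1$, and then a constant $c_2$ that is small in terms of $c_1$. Set $s=c_1d/(\alpha^2L^3)$, and suppose that

$$N\le c_2\min\Big\{\frac{2^{L/2}d}{\alpha L^2},\ \frac{d^{3/2}}{L^3}\Big\}.\tag{10}$$

Then $16N^2/(sd)\le16c_2^22^L/c_1\le2^L-1$, so the logarithm in Lemma 2 is at most $L$. Using $m\ge d/(2L)$, that lemma gives

$$\mathbb E\,p_1(s)\ge0.6-\frac1m-C\big(\sqrt{c_1}+c_2+\sqrt{c_2}\big)\ge\frac12 .$$

Apply Lemma 3 to block $\ell$ with parameter $2^{\ell-1}s$, and sum over $\ell<L$. The last error terms form a geometric series. Using $x\log2\le\log(1+x)\le x$ on $[0,1]$, and (1) for block $L$, we get

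$$\frac{\log2}2\le\frac{32N^2}{m2^Ls}+C\Big(\frac Lm+\frac{LN}{m^{3/2}}+\frac N{m\sqrt s}\Big)\le C\Big(\frac{c_2^2}{c_1}+\frac{L^2}d+c_2+\frac{c_2}{\sqrt{c_1}}\Big).$$

Since $L\le\log_2d$, this is false for small $c_2$ and large $d_0$. So (10) fails.

By maximality of $L$, we have $2^L\ge c\min\{\kappa,d\}/L$. Since $\alpha\le1$, it follows that

$$N\ge\frac c{L^3}\min\Big\{\frac{d\sqrt{\min\{\kappa,d\}}}\alpha,\ d^{3/2}\Big\}=\frac c{L^3}\min\Big\{\frac{d\sqrt\kappa}\alpha,\ d^{3/2}\Big\}.$$

Averaging this with the bound $N\ge cd/\alpha$ completes the proof. ∎

## F Proof of Theorem 2

The lower bound is Theorem 1 together with the classical non-private bound $\Omega(d/\alpha^2)$ for Gaussian means. We prove the upper bound.

**Noisy averages.** Suppose $k$ users hold vectors $y_i$ of norm at most $r$, and let $\sigma=4r\sqrt{\log(2.5/\delta)}/\varepsilon$. With secure aggregation over the reals, each user adds $\mathcal N(0,\sigma_0^2I)$ to her vector, where $\sigma_0^2=2\sigma^2/k$. Any majority contributes variance at least $\sigma^2$ to a sum of sensitivity $2r$. That sum is $(\varepsilon,\delta/2)$-DP by the Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1).

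With a shuffler, user $i$ sends $\mathrm{Poisson}(\lambda+\sqrt\lambda\,y_{ij}/\sigma_0)$ copies of the symbol $j$, for each coordinate $j$. The messages of a set $H$ are then equivalent to independent Poisson counts. Add an independent uniform variable on $[0,1)$ to each count, subtract $|H|\lambda$, and multiply by $\sigma_0/\sqrt\lambda$. The counts can be recovered from the result. By the local limit theorem, the result converges in total variation to $\mathcal N(\sum_{i\in H}y_i,\,|H|\sigma_0^2I)$ as $\lambda\to\infty$, uniformly over inputs. A large $\lambda$ therefore gives $(\varepsilon,\delta)$-privacy, with an arbitrarily small loss in success probability.

**Concentration.** We use standard subgaussian estimates (Vershynin, 2018, Chapters 4 and 6). With probability $0.99$, every user has $1+\|x_i-\nu\|_\Gamma^2\le\rho^2$, for a large enough constant in $\rho$. For $k\ge d+\log(1/\beta)$ samples, the empirical mean and second moment have whitened error $O(\sqrt{(d+\log(1/\beta))/k})$ with probability $1-\beta$. A square standard Gaussian matrix of order $d+1$ has norm $O(\sqrt{d+\log(1/\beta)})$ with probability $1-\beta$.

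**A single noisy average.** Clip each $x_i$ at radius $\sqrt d+\rho$. On the event above, no point is changed. The sampling error is $O(\sqrt{d/n})$ in $\|\cdot\|_\Gamma$. The noise has Euclidean norm $\widetilde O(d/(n\varepsilon))$, and its $\Gamma$-norm is at most $\sqrt\kappa$ times larger. So $\widetilde O(d/\alpha^2+d\sqrt\kappa/(\alpha\varepsilon))$ users suffice.

**Algorithm 1.** Privacy follows from clipping. For accuracy, let $M=\mathbb E\,zz^\top$. Block inversion gives

$$(a,b)^\top M^{-1}(a,b)=b^2+\|a-b\nu\|_\Gamma^2.\tag{11}$$

It follows that $M\succeq I/(\kappa(d+2))$. We also have $M\preceq(d+2)I$.

Let $H=WMW^\top$. Initially $H\preceq I$ and $\|H^{-1}\|\le\kappa(d+2)^2$. While $H\preceq I$, identity (11) gives $\|Wz\|^2\le z^\top M^{-1}z\le\rho^2$ on the event above, so no user is clipped.

The matrices $yy^\top$ have Frobenius norm at most $\rho^2$. Hence the noise in $\widehat H$ has operator norm $\widetilde O(d^{3/2}/(k\varepsilon))$. For a suitable $k=\widetilde O(d^{3/2}/\varepsilon)$, with probability $0.95$ every iteration has $\|\widehat H-H\|\le1/10$. In that case

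$$H\preceq\widehat H+I/10\preceq H+I/5\preceq\big(1+\|H^{-1}\|/5\big)H .$$

The update therefore preserves $H\preceq I$ and replaces $\|H^{-1}\|$ by at most $1+\|H^{-1}\|/5$. After Step 2, we have $I/2\preceq H\preceq I$.

With $\widetilde O(d/\alpha^2+d/(\alpha\varepsilon))$ further users, Step 3 gives $\|\hat y-W\,\mathbb Ez\|\le\alpha/4$ with probability $0.95$. Applying (11) to $W^{-1}\hat y-\mathbb Ez=(a-\nu,\,b-1)$ yields

$$(b-1)^2+\|a-b\nu\|_\Gamma^2\le\alpha^2/8 .$$

Thus $b\ge1/2$ and $\|a/b-\nu\|_\Gamma\le\alpha$. Algorithm 1 uses $\widetilde O(d/\alpha^2+d/(\alpha\varepsilon)+d^{3/2}/\varepsilon)$ users in total, and taking the better of the two protocols proves the theorem. ∎
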